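# On prediction errors in regression models with many nonstationary regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the final prediction error (FPE) and the accumulated prediction error (APE) of the least squares predictor in a regression on $p$ unit root processes, where $p$ may be as large as $(1-\delta)n$ and $n$ is the sample size. The innovations need not be Gaussian and may be correlated with the disturbance. For random walk regressors,
$$\mathrm{FPE}-\sigma^2\sim\sigma^2\,\frac{2p}{n-p}\Big(1-\rho^2\frac{p}{n+p}\Big)$$
uniformly in $1\le p\le(1-\delta)n$, where $\rho$ is the multiple correlation between the disturbance and the innovations. An explicit expression is also given for serially correlated increments. For $p=1$ the expression reduces to the term $2\sigma^2/n$ of Ing and Sin (2006). Their finding that the correlation does not affect this term persists for every $p=o(n)$, but fails when $p$ is proportional to $n$. The same function of $p/n$ governs the APE.

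## 1. Introduction

Suppose that a scalar response is generated by
$$y_t=\beta'x_{t-1}+\varepsilon_t,\tag{1.1}$$
where $\beta\in\mathbb R^p$ is unknown and
$$x_t=x_{t-1}+\Omega\sum_{j=0}^{t-1}c_j\omega_{t-j},\qquad x_0=0.\tag{1.2}$$
Here $\Omega$ is any nonsingular $p\times p$ matrix, and $c(z)=\sum c_jz^j$ is a fixed real scalar filter with $\sum|c_j|<\infty$ and $c(1)\ne0$. With $V_n=\sum_{t\le n}x_tx_t'$, the least squares estimate and predictor are
$$\hat\beta_n=V_{n-1}^{-1}\sum_{t=1}^{n-1}x_ty_{t+1},\qquad \hat y_{n+1}=x_n'\hat\beta_n.$$
The predictor is invariant under nonsingular transformations of $x_t$, so we take $\Omega=I$ and $c(1)=1$. Two sets of conditions are used. The second is needed only when $p$ grows.

**(C1)** The vectors $(\varepsilon_t,\omega_t')$ are independent with mean zero. The coordinates $\omega_{tj}$ of $\omega_t$ are independent with variance one, $E\varepsilon_t^2=\sigma^2>0$, and $E(\varepsilon_t\omega_t)=\gamma$. There are $q>4$, $\kappa>0$ and $C_0$ such that, for all $t,j,x$ and $u>0$,
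$$E|\varepsilon_t/\sigma|^q+E|\omega_{tj}|^q\le C_0,\qquad \Pr(|\omega_{tj}-x|\le u)\le C_0u^\kappa.$$

**(C2)** Condition (C1) holds with $\kappa=1$ and every $q$, with $C_0$ depending on $q$. Moreover, $\sum j|c_j|<\infty$, and $\zeta_t=\varepsilon_t-\gamma'\omega_t$ is independent of $\omega_t$.

Put $\rho^2=|\gamma|^2/\sigma^2\in[0,1]$ and $u_n=x_n'(\hat\beta_n-\beta)$. We study Akaike's [1] FPE,
$$\mathrm{FPE}_n=E(y_{n+1}-\hat y_{n+1})^2=\sigma^2+Eu_n^2,\tag{1.3}$$
and the part of Rissanen's [15] APE that is due to estimation,
$$\mathcal A_n=\sum_{i=n_0}^n\{(y_{i+1}-\hat y_{i+1})^2-\varepsilon_{i+1}^2\}.\tag{1.4}$$

For $p=1$, Ing and Sin [11] proved that $nEu_n^2\to2\sigma^2$ and $\mathcal A_n\sim2\sigma^2\log n$ a.s., whatever the value of $\rho$. This extended random walk results of Wei [18] and Ing [9]. Later expressions cover multistep prediction [10], integrated autoregressions of infinite order [12], fractional integration [4] and autoregressions with several unit roots [8]. In all of them the number of unit roots is fixed. For a growing number of integrated regressors, Mei and Shi [14] and Chen et al. [5] give convergence rates rather than exact errors.

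The closest exact calculation we know is that of Atanasov, Zavatone-Veth and Pehlevan [2]. They treat Gaussian designs with correlated rows and a correlated test point, with $p/n$ fixed and noise independent of the design. That independence corresponds to $\rho=0$ and excludes, for example, autoregressions.

This article treats every $\rho$ and the whole range $1\le p\le(1-\delta)n$. Let $\int$ denote the average over $z=\exp(\mathrm i\theta)$, $|\theta|\le\pi$, and let $a=c/(1-z)$. For $0<r<1$, define $\lambda>0$ by
$$\int h=r,\qquad h=\frac{|a|^2}{|a|^2+\lambda},$$
and set
$$s=s(r)=\exp\Big\{-\int\log(1-h)\Big\},\qquad b=\frac1{\lambda r}\int(1-h)\operatorname{Re}(za),\qquad m=|1-bza|^2.$$
Finally, let
$$\Phi_0(r)=s-1,\qquad \Phi_1(r)=s\int m(1-h)-1+sr\,\frac{\int mh(1-h)}{\int h(1-h)},\tag{1.5}$$
and $\Phi=(1-\rho^2)\Phi_0+\rho^2\Phi_1$. Our main result is that, under (C2),
$$\mathrm{FPE}_n=\sigma^2+\sigma^2\Phi(p/n)\{1+o(1)\}\quad\text{uniformly in }1\le p\le(1-\delta)n.\tag{1.6}$$

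Section 2 approximates the residual projection of the regression by a deterministic matrix. Section 3 proves (1.6), evaluates $\Phi$ for random walks, and discusses the role of $\rho$. Section 4 deals with the APE.

## 2. An asymptotic expression for the residual projection

In this section (C2) holds, $0<\delta\le1/2$ is fixed, and $r=p/n\le1-\delta$. Constants depend only on $\delta$, $c$ and the constants in (C2). We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. We shall use the decomposition
$$c(z)=1+(1-z)\tilde c(z),\qquad \tilde c_j=-\sum_{i>j}c_i,\tag{2.1}$$
in which $\sum|\tilde c_j|<\infty$ under (C2). The first two lemmas are deterministic.

**Lemma 1.** *Uniformly in $0<r\le1-\delta$, we have $\lambda\asymp r^{-2}$, $b=O(r)$ and $\int h(1-h)\asymp\Phi_0\asymp\Phi_1\asymp r$. As $r\to0$, $\Phi_0\sim\Phi_1\sim2r$.*

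*Proof.* Since $c$ is a nonzero bounded analytic function, $c\ne0$ a.e. on the circle. Thus $\int h$ decreases continuously from 1 to 0 as $\lambda$ increases, so $\lambda$ is well defined and bounded away from zero. By (2.1),
$$f:=|1-z|^2+|c|^2/\lambda\asymp\theta^2+1/\lambda,\qquad h=|c|^2/(\lambda f).\tag{2.2}$$
Substitute $\theta=x/\sqrt\lambda$ and let $\lambda\to\infty$. Then $h\to1/(1+x^2)$, with $h\le C/(1+x^2)$ and $-\log(1-h)\le\log(1+C/x^2)$. Dominated convergence gives
$$r\sim1/(2\sqrt\lambda),\qquad \int h^2\sim r/2,\qquad \log s\sim2r.$$
The function $\operatorname{Re}(za)=-\frac12+\operatorname{Re}(z\tilde c)$ is bounded and has average $-\frac12$. Hence $b\sim-2r$ and $\lambda b^2\to1$. Expanding $m$ and using $|a|^2(1-h)=\lambda h$, we find
$$\int m(1-h)=1-r-\lambda b^2r,\qquad \int mh(1-h)=\int h(1-h)+\lambda b^2\int h^2+O(r^2)\sim r.$$
This proves the assertions for small $r$.

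For the remaining $r$ they follow from continuity and positivity. To see that $\Phi_1>0$, note that $\int\log m=\int\log|1-z-bzc|^2\ge0$. Jensen's inequality then gives $s\int m(1-h)\ge1$. □

Let $e_1,\dots,e_n$ be the coordinate vectors, let $e=e_n$, and let $J$ be the shift with $Je_t=e_{t+1}$ and $Je=0$. Define
$$D=I-J,\quad N=c(J)/\sqrt\lambda,\quad L=D^{-1}N,\quad Q=(I+LL')^{-1},\quad M=J'-b\sqrt\lambda\,L.$$
By Lemma 1, $b\sqrt\lambda=O(1)$.

**Lemma 2.** *(i) We have $\operatorname{tr}(I-Q)=p+O(1)$, $\sum_t|(L'QM)_{tt}|=O(1)$, and*
$$\|QL\|_2^2=n\int h(1-h)+O(1),\qquad \|M'QL\|_2^2=n\int mh(1-h)+O(1).$$
*(ii) Let $s_n=1/Q_{nn}$ and $\bar g=s_nQe$. Then $s_n=s+O(r/p)$, and*
$$|L'\bar g|^2=sr+O(r/\sqrt p),\qquad |M'\bar g|^2=s\int m(1-h)-1+O(r/\sqrt p).$$

*Proof.* (i) Let $F=(D,N)$ and $K=FF'$. By (2.1), $|v|\le\sqrt\lambda|N'v|+C|D'v|$, so $\|K^{-1}\|=O(\lambda)$. The projection $P=F'K^{-1}F$ has blocks $Q$, $QL$, $L'Q$ and $L'QL$.

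Let a subscript $\circ$ indicate that $J$ is replaced by the cyclic shift. Then $D-D_\circ$ has rank one and $\|N-N_\circ\|_1\le\lambda^{-1/2}\sum j|c_j|$. The matrix
$$(I-P_\circ)F'K^{-1/2}=(I-P_\circ)(F-F_\circ)'K^{-1/2}$$
has norm at most one. It is the sum of a matrix of rank at most one and a matrix of bounded trace norm, so its own trace norm is bounded. As $P$ and $P_\circ$ have equal rank,
$$\|P-P_\circ\|_1=2\|(I-P_\circ)P\|_1=O(1).$$

The circulant versions of $Q$, $QL$ and $L'QL$ have symbols $1-h$, $\psi=(1-\bar z)c/(\sqrt\lambda f)=(1-h)a/\sqrt\lambda$ and $h$. By (2.2), their derivatives in $\theta$ are $O(1/(\sqrt\lambda f))$, so their total variations are bounded. A diagonal entry of a circulant is the average of its symbol over the $n$th roots of unity. Consequently, if $W$ is a product of a bounded number of blocks of $P$ and of $J,J'$, and $w$ is the corresponding symbol, then
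$$\sum_t\Big|W_{tt}-\int w\Big|=O(1).$$
Now $|\psi|^2=h(1-h)$. The symbol of $M'QL$ is $z\psi-b\sqrt\lambda h=\psi(z-b\bar a)$. It has squared modulus $mh(1-h)$, and it has average zero by the definition of $b$. This proves (i).

(ii) The vector $\bar g$ minimizes $|g|^2+|L'g|^2$ subject to $g_n=1$, and the minimum is $s_n$. Write $g=D'v$, and identify a vector $v$ with the polynomial $\sum_{i<n}v_{n-i}z^i$. Then $J'$ acts as multiplication by $z$, followed by the truncation $\Pi$ to degrees below $n$. For $v$ in the Hardy space $H^2$ with $v(0)=1$, put
$$\mathcal Fv=\big((1-z)v-1,\ cv/\sqrt\lambda\big).$$
In the rest of this proof $\|\cdot\|$ is the $H^2$ norm.

The minimum of $\|\Pi\mathcal Fv\|^2$ is $s_n-1$, attained at the polynomial $\bar v$ corresponding to $\bar g$. By Szegő's theorem, the minimum of $\|\mathcal Fv\|^2=\int f|v|^2-1$ is $\exp(\int\log f)-1=s-1$, attained at a function $v_\infty$ with $f|v_\infty|^2=s$. In particular $s_n\le s$, and (2.1) gives
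$$\|\bar v\|\le\sqrt{\lambda(s_n-1)}+C\sqrt{s_n}=O(r^{-1/2}).$$
Let $\chi$ multiply the coefficient of $z^i$ by $(1-i/n)_+$. Its commutator with $z^j$ has norm at most $j/n$. Therefore
$$\sqrt{s-1}\le\|\mathcal F(\chi\bar v)\|\le\|\chi\mathcal F\bar v\|+C\|\bar v\|/n\le\sqrt{s_n-1}+C\sqrt r/p.$$
Thus $s-s_n=O(r/p)$. Since $\Pi\mathcal F\bar v$ is the shortest element of an affine set containing $\Pi\mathcal Fv_\infty$,
$$\|\mathcal Fv_\infty-\Pi\mathcal F\bar v\|^2=s-s_n=O(r/p).\tag{2.3}$$

The components of $\Pi\mathcal F\bar v$ represent $\bar g-e$ and $L'\bar g$, and the second component of $\mathcal Fv_\infty$ has squared norm $sr$. The bounded map $(f_1,f_2)\mapsto f_1/z-b\sqrt\lambda f_2$ sends $\Pi\mathcal F\bar v$ to $M'\bar g$. It sends $\mathcal Fv_\infty$ to $\{(1-bza)(1-z)v_\infty-1\}/z$, whose squared norm is $s\int m(1-h)-1$. All these norms are $O(\sqrt r)$, so (2.3) completes the proof. □

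We now turn to the design. Write $\xi=O_*(\epsilon)$ if, for every $k$, $E|\xi|^k\le C_k\epsilon^k$ once $p\ge p_k$. Such bounds are uniform in all indices and deterministic vectors involved, and they can be multiplied by Hölder's inequality.

Let $Z=(\omega_{tj})_{t\le n,\,j\le p}$, with columns $Z_j$. The matrix $X=LZ$ has rows $x_t'/\sqrt\lambda$. Let $X_-$ consist of its first $n-1$ rows, and put $R=I-XX^+$, where $+$ denotes the Moore–Penrose inverse. Lemmas 3–5 will also be applied after deleting a bounded number of columns, with $\lambda,L,Q,M$ unchanged. In these lemmas we therefore let $Z$ have $p'$ columns, where $0\le p-p'=O(1)$.

Three known inequalities are used.

**(F1)** (Rudelson and Vershynin [16], Corollary 1.4.) Suppose $\xi$ has independent coordinates with $\sup_x\Pr(|\xi_i-x|\le u)\le\epsilon$. If $P$ is an orthogonal projection of rank $l$, then $\Pr(|P\xi|\le u\sqrt l)\le(C\epsilon)^l$.

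**(F2)** (Vershynin [17], Theorem 1.1 and (1.4).) If $Z$ has at most $p$ columns and independent centered entries with bounded fifth moments, then $E\|BZ\|\le C(\|B\|\sqrt p+\|B\|_2)$ for every deterministic $B$.

**(F3)** (Whittle [20].) For deterministic $v$ and $A$, we have $v'Z_j=O_*(|v|)$, while $|AZ_j|$, $Z_j'AZ_j-\operatorname{tr}A$ and $Z_j'AZ_l$ ($l\ne j$) are $O_*(\|A\|_2)$. We often apply this conditionally on the other columns.

**Lemma 3.** *The norms $\|X_-^+\|$, $\|X^+\|$ and $\|X^+L\|$ are $O_*(p^{-1/2})$. Moreover, $\|RL\|=O_*(1)$ and $p/C\le\|RL\|_2^2=O_*(p)$.*

*Proof.* For large $n$, the singular values $\ell_1\ge\ell_2\ge\cdots$ of $L$ satisfy
$$\ell_j\le Cp/j\quad(j\le n),\qquad \ell_j\ge p/(Cj)\quad(j\le(1-\delta/4)n).\tag{2.4}$$
Indeed, $\sqrt\lambda L=D^{-1}+\tilde c(J)$, the $j$th singular value of $D^{-1}$ is of exact order $n/j$, and $\|\tilde c(J)\|\le C$. This gives the upper bound, and the lower bound when $j/n$ is below a small constant.

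For larger $j$, $\sqrt\lambda\ell_j$ is at least half the $j$th singular value of $c(J)$. The latter is bounded below in the stated range, because $c(J)$ is within bounded trace norm of its circulant version and the continuous function $c$ vanishes only on a null set. The same bounds hold for the leading $(n-1)\times(n-1)$ block $L_-$ of $L$.

Next, if $\|B\|=O(1)$ and $\|B\|_2^2=O(p)$, then
$$\|BZ\|=O_*(\sqrt p).\tag{2.5}$$
To see this, apply the Hoffmann-Jørgensen inequality to $BZ=\sum_{t,j}\omega_{tj}Be_te_j'$. For $k\ge4$ it bounds $E\|BZ\|^k$ by a constant times $(E\|BZ\|)^k+p\sum_t|Be_t|^k$. By (F2) this is $O(p^{k/2})$.

Let $U$ be deterministic with orthonormal columns, and let $Y$ be $U'Z$ or its transpose. Suppose $Y$ is $l\times k$, with $l\asymp p$ and $l\ge(1+\delta/2)k$. For a unit vector $v$, (F1) applied to the vector of all entries of $Z$ gives $\Pr(|Yv|\le2u\sqrt l)\le(Cu)^l$. A net of the unit sphere with mesh $u^{1+\delta/4}$ then gives, for $0<u<1$,
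$$\Pr\Big(\min_{|v|=1}|Yv|\le u\sqrt l\Big)\le(Cu^{\delta/6})^l+\Pr(\|Y\|>u^{-\delta/4}\sqrt l).$$
In view of (2.5), $Y$ has full column rank a.s. and
$$\|Y^+\|=O_*(p^{-1/2}).\tag{2.6}$$

Apply (2.6) to the first $n-1$ rows of $Z$, with $U$ formed by the first $\lceil(1+\delta/2)p\rceil$ right singular vectors of $L_-$. By (2.4), $X_-$ has full column rank and $\|X^+\|\le\|X_-^+\|=O_*(p^{-1/2})$.

The next step uses a device from the analysis of randomized range finders [7]. Let $U$ now consist of the first $\lfloor p/2\rfloor$ right singular vectors of $L$. Put $W=(U'Z)^+U'$ and $L_0=L(I-UU')$. Then $U'ZW=U'$, so
$$L-XW=L_0-L_0ZW.$$
This matrix has norm $O_*(1)$ by (2.4)–(2.6). The identities $RL=R(L-XW)$ and $X^+L=W+X^+(L-XW)$ give the two remaining spectral norm bounds. Finally,
$$\sum_{j>p}\ell_j^2\le\|RL\|_2^2\le p\|RL\|^2+\|L_0\|_2^2,$$
and (2.4) applies. □

Define
$$|v|_*=|L'Qv|=\{v'Q(I-Q)v\}^{1/2}.$$
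Each of $|v|_*$, $|Lv|_*$ and $|Mv|_*$ is at most $C|v|$. By Lemmas 1 and 2, for large $p$ and every orthonormal basis $\{v_t\}$,
$$\sum_t|v_t|_*^2=\|QL\|_2^2\asymp p,\qquad \sum_t|Lv_t|_*^2\le\operatorname{tr}L'QL=p+O(1).\tag{2.7}$$

**Lemma 4.** *For deterministic $u$ and $v$,*
$$|(R-Q)v|+|L'(R-Q)v|+|L'Rv|=O_*(|v|_*),\tag{2.8}$$
$$u'(R-Q)v=O_*(p^{-1/2}|u|_*|v|_*),\qquad \operatorname{tr}L'RL=p+O_*(\sqrt p).\tag{2.9}$$

*Proof.* Put $w=L'Qv$. Since $v-Qv=Lw$,
$$(R-Q)v=RLw-(X^+)'Z'w.$$
As $|Z'w|=O_*(\sqrt p|w|)$, Lemma 3 gives (2.8).

Let $R_j$ be the residual projection without column $j$, and let $\tau_j=Z_j'L'R_jLZ_j$. The $j$th row of $X^+$ is $Z_j'L'R_j/\tau_j$, and
$$R_j-R=R_jLZ_jZ_j'L'R_j/\tau_j,\qquad 1/\tau_j\le\|X^+\|^2=O_*(1/p).$$
Write $\epsilon=|u|_*|v|_*$. By (2.8) and Lemma 3, applied to $R_j$,
$$u'(R_j-R)v=O_*(\epsilon/p),\qquad 0\le\operatorname{tr}L'(R_j-R)L\le\|R_jL\|^2=O_*(1).\tag{2.10}$$
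Burkholder's inequality, for the martingale that reveals one column at a time, now yields
$$u'Rv-Eu'Rv=O_*(\epsilon/\sqrt p),\qquad \operatorname{tr}L'RL=\bar\tau+O_*(\sqrt p),$$
where $\bar\tau=E\operatorname{tr}L'RL\asymp p$. By (F3), it follows that $1/\tau_j=1/\bar\tau+O_*(p^{-3/2})$.

It remains to find the means. Take expectations in
$$u'Q(I-R)v=\sum_j(u'QLZ_j)(Z_j'L'R_jv)/\tau_j.$$
Replace $\tau_j$ by $\bar\tau$, integrate out $Z_j$, and use $QLL'=I-Q$ and (2.10). With $\varsigma=p'/\bar\tau\asymp1$, we obtain
$$Eu'Q(I-R)v=\varsigma Eu'(I-Q)Rv+O(\epsilon/\sqrt p).$$
The matrix $\Gamma=Q+\varsigma(I-Q)$ commutes with $Q$, and its eigenvalues are bounded away from zero and infinity. We may therefore replace $u$ by $\Gamma^{-1}u$, which gives
$$Eu'(R-Q)v=(1-\varsigma)u'\Gamma^{-1}Q(I-Q)v+O(\epsilon/\sqrt p).\tag{2.11}$$
Sum (2.11) over $u=v=e_t$. The left side becomes $O(1)$ by Lemma 2, so (2.7) forces $1-\varsigma=O(p^{-1/2})$. Both parts of (2.9) follow. □

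**Remark 1.** Deleting one column at a time is a standard method in random matrix theory [3], and Dereziński et al. [6] approximated the mean of a random residual projection by a matrix of the form $Q$. Their error bound requires $L$ to have large stable rank, whereas here $\|L\|_2/\|L\|$ is bounded. Lemma 3 takes the place of that condition. The norm $|\cdot|_*$ keeps the error small relative to $p/n$ even when $p/n\to0$.

## 3. An asymptotic expression for the FPE

The setting of Section 2 is kept in the next two lemmas. Let $g=Re/R_{nn}$. This is the unique vector in the span of $e$ and the columns of $X$ with $g_n=1$ and $X'g=0$. Its first $n-1$ coordinates are $-(X_-^+)'X'e$. Hence, for the full design,
$$u_n=-g'J'(Z\gamma+\zeta),\qquad \zeta=(\zeta_1,\dots,\zeta_n)'.\tag{3.1}$$

**Lemma 5.** *We have $|g|^2=s+O_*(r/\sqrt p)$, $|L'g|+|M'g|=O_*(\sqrt r)$, and*
$$E|M'g|^2=\Phi_1(r)+O(r/\sqrt p).$$

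*Proof.* The last row of $X$ is the preceding row plus $e'NZ$. Therefore
$$|(X_-^+)'X'e|\le1+\|X_-^+\|\,|Z'N'e|=O_*(1),$$
and so $1/R_{nn}=|g|^2=O_*(1)$. By Lemma 2, $|e|_*^2=r/s+O(r/\sqrt p)$. The first assertion now follows from (2.9).

Put $d=(R-Q)e$, so that $g=|g|^2(Qe+d)$. The second assertion follows from (2.8) and Lemma 2. By (2.9), $(MM'Qe)'d=O_*(r/\sqrt p)$, and hence
$$E|M'g|^2=|M'\bar g|^2+s^2E|M'd|^2+O(r/\sqrt p).\tag{3.2}$$

Let $F$ be $I$ or $M$, and put $W=F'QL$. Then $\|W\|=O(1)$, $\|W\|_2^2=O(p)$ and $\|F'R_j\|=O_*(1)$. Let $\vartheta=X^+e$ and $d_j=(R_j-Q)e$. We have
$$\vartheta_j=Z_j'L'R_je/\tau_j=O_*(\sqrt r/p),\qquad d=d_j-\vartheta_jR_jLZ_j,\qquad F'd=W(L'Re-Z\vartheta).$$
Consequently,
$$|F'd|^2=e'RLW'F'd-\sum_j\vartheta_jZ_j'W'F'd_j+\sum_j\vartheta_j^2Z_j'W'F'R_jLZ_j.\tag{3.3}$$
Since $1/\tau_j=1/p+O_*(p^{-3/2})$,
$$E\vartheta_jZ_j'W'F'd_j=p^{-1}Ee'R_jLW'F'd_j+O(rp^{-3/2}).$$
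Both $|L'(R_j-R)e|$ and $|F'(d_j-d)|$ are $O_*(\sqrt{r/p})$. Thus the expectations of the first two terms of (3.3) cancel up to $O(r/\sqrt p)$.

For the third term, (2.9), (2.7) and the Cauchy–Schwarz inequality give
$$\operatorname{tr}W'F'(R_j-Q)L=O_*\Big(p^{-1/2}\sum_t|FWe_t|_*|Le_t|_*\Big)=O_*(\sqrt p).$$
By (F3), each quadratic form in that term is $\|W\|_2^2+O_*(\sqrt p)$. We conclude that
$$E|F'd|^2=\|F'QL\|_2^2\,E|\vartheta|^2+O(r/\sqrt p).\tag{3.4}$$

For $F=I$ the left side is known, because $R^2=R$ implies
$$|d|^2=|e|_*^2+(e-2Qe)'(R-Q)e=r/s+O_*(r/\sqrt p).$$
Eliminating $E|\vartheta|^2$ between the two cases of (3.4), and using Lemma 2, we get
$$E|M'd|^2=\frac rs\,\frac{\int mh(1-h)}{\int h(1-h)}+O(r/\sqrt p).$$
Substitution in (3.2) finishes the proof. □

The next lemma handles the dependence between $g$ and $Z\gamma$ in (3.1).

**Lemma 6.** *Let $v_j=g'J'Z_j$. Then $Ev_j^2=\Phi_1(r)+O(r/\sqrt p)$, and $Ev_jv_l=O(rp^{-3/2})$ for $j\ne l$.*

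*Proof.* Write $\xi=Z_j$ and $\eta=Z_l$, and let $g_0,R_0$ be computed without these two columns. Then $\tilde R=R_0-g_0g_0'/|g_0|^2$ projects onto the orthogonal complement of $e$ and the remaining columns. Define
$$\alpha=L'g_0,\qquad w=M'g_0,\qquad A=L'\tilde RL,\qquad B=L'\tilde RM.$$
These are independent of $(\xi,\eta)$. By Lemmas 3 and 5, $|\alpha|$ and $|w|$ are $O_*(\sqrt r)$. The matrices $A$ and $B$ have spectral norms $O_*(1)$ and Frobenius norms $O_*(\sqrt p)$. We claim that
$$\operatorname{tr}A=p+O_*(\sqrt p),\qquad \sum_tB_{tt}^2=O_*(1),\qquad \operatorname{tr}B=O_*(\sqrt p).\tag{3.5}$$

Replacing $\tilde R$ by $R_0$ changes $A$ and $B$ by rank one matrices of norm $O_*(r)$, so we may work with $R_0$. The first claim is then (2.9). The second follows from Lemma 2(i), (2.7) and the bound
$$(L'(R_0-Q)M)_{tt}=O_*(p^{-1/2}|Le_t|_*).$$
For the third, we already know that $\operatorname{tr}L'QM=O(1)$ and $\operatorname{tr}L'(R_0-Q)L=O_*(\sqrt p)$. It remains to bound $\operatorname{tr}\{(R_0-Q)LJ\}$. By (2.1), the symmetric part of $LJ$ is $\mathbf 1\mathbf 1'/(2\sqrt\lambda)$ plus a symmetric matrix of bounded norm, where $\mathbf 1$ is the vector of ones. Apply (2.9) to $\mathbf 1$ and to the eigenvectors of that matrix. By (2.7), the trace is $O_*(p^{-1/2}(n/\sqrt\lambda+p))=O_*(\sqrt p)$. This proves (3.5).

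Let $G=(\xi,\eta)'A(\xi,\eta)=pI+\Delta$, so that $\|\Delta\|=O_*(\sqrt p)$. Since $G^{-1}$ is a principal submatrix of $(X_-'X_-)^{-1}$, its norm is $O_*(1/p)$. Hence
$$G^{-1}=p^{-1}I-p^{-2}\Delta+O_*(p^{-2}).$$
The characterization of $g$ gives $g=g_0-\tilde RL(\xi,\eta)G^{-1}(\alpha'\xi,\alpha'\eta)'$. Also $g'L\xi=0$, so $v_j=g'M\xi$. Therefore
$$v_j=w'\xi-(\alpha'\xi,\alpha'\eta)G^{-1}\binom{\xi'B\xi}{\eta'B\xi}=w'\xi-S_1+S_2+O_*(\sqrt r\,p^{-3/2}),\tag{3.6}$$
where
$$pS_1=(\alpha'\xi)(\xi'B\xi)+(\alpha'\eta)(\eta'B\xi),\qquad p^2S_2=(\alpha'\xi,\alpha'\eta)\Delta\binom{\xi'B\xi}{\eta'B\xi}.$$
By (3.5), $S_1=O_*(\sqrt{r/p})$ and $S_2=O_*(\sqrt r/p)$. Thus $Ev_j^2=E|w|^2+O(r/\sqrt p)$, and Lemma 5 gives the first assertion.

Interchanging $\xi$ and $\eta$ in (3.6) gives the expansion of $v_l$, with terms $\tilde S_1,\tilde S_2$. Multiply the two expansions, discard the terms that are $O_*(rp^{-3/2})$, and take the conditional expectation $E_0$ over $(\xi,\eta)$. A term of degree one in $\xi$ or in $\eta$ has mean zero. This disposes of $(w'\xi)(w'\eta)$, $S_1w'\eta$ and $\tilde S_1w'\xi$. With $\mu_i=E\xi_i^3$ and $\nu_t=E\eta_t^3$, the terms left are
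$$p^2E_0S_1\tilde S_1=\sum_{i,t}\mu_i\nu_t\,\alpha_i\alpha_t(B_{ii}B_{tt}+B_{it}B_{ti}),$$
$$p^2E_0S_2w'\eta=\sum_{i,t}\mu_i\nu_t\,w_tA_{it}(\alpha_iB_{ti}+\alpha_tB_{ii}),$$
and the counterpart of the second for $\tilde S_2w'\xi$.

For any vectors $x,y$ and matrices $A,B$, the Cauchy–Schwarz inequality gives $|\sum_{i,t}x_iy_tA_{it}B_{ti}|\le|x||y|\|A\|\|B\|$. Together with (3.5), this shows that each displayed sum is $O_*(r)$. Their contribution to $Ev_jv_l$ is therefore $O(r/p^2)$. □

For fixed $p$, the following moment bounds suffice.

**Lemma 7.** *Assume (C1) and let $p$ be fixed. For every $k$, $n^2\|V_n^{-1}\|$ is bounded in $L^k$ for all large $n$. Moreover, $|x_n|/\sqrt n$ and $n^{-1}\max_{i\le n}|\sum_{t\le i}x_t\varepsilon_{t+1}|$ are bounded in $L^q$.*

*Proof.* Use the matrices of Section 2 with $\lambda=1$. Under (C1), $\tilde c_j\to0$, so $\|L-D^{-1}\|=o(n)$. Hence $\ell_i\ge n/C_i$ for each fixed $i$ and all large $n$.

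The matrix $L'R_jL$ differs from $L'L$ by a matrix of rank at most $p-1$. For each fixed $l$, it follows that $\tau_j\ge n^2|PZ_j|^2/C_l$, where $P$ is a projection of rank $l$ independent of $Z_j$. Since $(V_n^{-1})_{jj}=1/\tau_j$, (F1) with $l>2k/\kappa$ proves the first assertion. The others follow from the Burkholder and Minkowski inequalities, because the coefficients of $a$ are bounded. □

We can now prove the main result.

**Theorem 1.** *Assume (1.1) and (1.2), and fix $0<\delta\le1/2$. The distributions may change with $n$, provided the constants in the conditions do not.*

*(i) Under (C1), for fixed $p$, $n(\mathrm{FPE}_n-\sigma^2)/\sigma^2\to2p$.*

*(ii) Under (C2), there are constants $p_0$ and $C$ such that, whenever $p_0\le p\le(1-\delta)n$,*
$$\big|\mathrm{FPE}_n-\sigma^2-\sigma^2\Phi(p/n)\big|\le C\sigma^2\sqrt p/n.\tag{3.7}$$

*(iii) Under (C2), (1.6) holds as $n\to\infty$.*

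*Proof.* Take $\sigma=1$.

(i) By passing to subsequences we may assume that $\gamma$ converges. By (2.1), $E|x_t-\sum_{i\le t}\omega_i|^2=o(t)$. The functional central limit theorem and the convergence of stochastic integrals with respect to martingales of bounded variance [13] give
$$\Big(n^{-1/2}x_n,\ n^{-2}V_{n-1},\ n^{-1}\sum_{t<n}x_t\varepsilon_{t+1}\Big)\Longrightarrow(W_1,\mathcal V_1,\mathcal M_1).$$
Here $(W,B)$ is a Brownian motion with the limiting covariance of $(\omega_t,\varepsilon_t)$, $\mathcal V_t=\int_0^tW_vW_v'\,dv$, and $\mathcal M_t=\int_0^tW_v\,dB_v$.

Put $U_t=W_t'\mathcal V_t^{-1}\mathcal M_t$ and $\mathcal T_t=\mathcal M_t'\mathcal V_t^{-1}\mathcal M_t$. By Lemma 7, $\sqrt n\,u_n$ is bounded in $L^k$ for some $k>2$, so $nEu_n^2\to EU_1^2$. The same lemma and Fatou's lemma show that $\mathcal T_1$ and $\log\det\mathcal V_1$ are integrable. Itô's formula gives
$$d\mathcal T_t=2U_t\,dB_t+d\log\det\mathcal V_t-U_t^2\,dt.$$
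By Brownian scaling, $E\mathcal T_2=E\mathcal T_1$, $\mathcal V_2$ has the law of $4\mathcal V_1$, and $EU_t^2=EU_1^2/t$. Integrating over $[1,2]$ and taking expectations, we get $0=p\log4-EU_1^2\log2$. Thus $EU_1^2=2p$.

(ii) Under (C2), $\zeta$ is independent of $Z$. By (3.1),
$$Eu_n^2=(1-\rho^2)(E|g|^2-1)+\sum_{j,l}\gamma_j\gamma_lEv_jv_l.$$
Since $\sum_{j,l}|\gamma_j\gamma_l|\le p$, Lemmas 5 and 6 give (3.7).

(iii) Every sequence $p=p_n$ has a subsequence that is constant or tends to infinity. In the first case use (i) and $\Phi(r)\sim2r$. In the second use (ii) and $\Phi(r)\asymp r$. □

**Remark 2.** With $p=1$, part (i) gives Corollary 1 of [11] without the condition $\sum_{j\ge k}|c_j|=O(1/k)$. It also imposes smoothness only on the individual innovations, rather than on all their normalized linear combinations. Its proof follows the moment method of [9] and [11]. The substance of the theorem lies in (ii) and (iii). There the price is (C2), and we have not tried to minimize the number of moments it requires.

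**Corollary 1.** *Assume (C2) and $c(z)\equiv1$. Uniformly in $1\le p\le(1-\delta)n$,*
$$\mathrm{FPE}_n-\sigma^2=\sigma^2\,\frac{2p}{n-p}\Big(1-\rho^2\frac p{n+p}\Big)\{1+o(1)\}.\tag{3.8}$$

*Proof.* Here $h=(1+\lambda|1-z|^2)^{-1}$, so $r=(1+4\lambda)^{-1/2}$ and
$$\int h(1-h)=-\lambda\,\frac{dr}{d\lambda}=\frac{r(1-r^2)}2.$$
Put $\phi=(1-r)/(1+r)$. Since $\operatorname{Re}(za)=-1/2$, we have $b=\phi-1$ and $\lambda b^2=\phi$. Hence
$$m=\frac{|1-\phi z|^2}{|1-z|^2}=\frac\phi{1-h}.$$
Averaging logarithms gives $s=1/\phi$. Therefore $\Phi_0=2r/(1-r)$ and $\Phi_1=2r/(1-r^2)$, and Theorem 1(iii) applies. □

Theorem 1 and Lemma 1 show that, for every filter allowed by (C2),
$$\mathrm{FPE}_n-\sigma^2\sim2p\sigma^2/n\qquad\text{whenever }p=o(n).$$
So the insensitivity to $\rho$ found in [11] extends to all such $p$. Formula (3.8) shows that this range cannot be enlarged, since the correlation multiplies the excess FPE by $1-\rho^2p/(n+p)$. For random walk regressors it therefore *lowers* the FPE. By contrast, [11] showed that for $p=1$ it raises the mean squared error of the estimate.

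The case $\rho=1$ includes a first order vector autoregression fitted to $p$ random walks. The forecast of any nonzero linear combination $v'x_{n+1}$ then has excess mean squared error asymptotic to $2np/(n^2-p^2)$ times its innovation variance.

## 4. An asymptotic expression for the APE

Put $\hat e_i=y_{i+1}-\hat y_{i+1}=\varepsilon_{i+1}-u_i$ and $\pi_i=x_i'V_i^{-1}x_i$. The residual sum of squares based on $(x_t,y_{t+1})$, $t\le i$, is
$$\mathrm{RSS}_i=\sum_{t\le i}\varepsilon_{t+1}^2-T_i,\qquad T_i=\Big|V_i^{-1/2}\sum_{t\le i}x_t\varepsilon_{t+1}\Big|^2.$$
As in Wei [19], we start from the recursive residual identity and its summed form,
$$\mathrm{RSS}_i-\mathrm{RSS}_{i-1}=(1-\pi_i)\hat e_i^2,\qquad \mathcal A_n=\sum_{i=n_0}^n\pi_i\hat e_i^2-T_n+T_{n_0-1}.\tag{4.1}$$
One more lemma is needed for the proportional range.

**Lemma 8.** *Assume (C2), $\sigma=1$, $p\le(1-\delta)n$ and $n=O(p)$. Then $\operatorname{var}(\mathrm{RSS}_{n-1})=O(p)$ as $p\to\infty$.*

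*Proof.* Let $\tilde R_j$ project onto the orthogonal complement of $e$ and all columns of $X$ except the $j$th. With $v=J'(Z\gamma+\zeta)$,
$$\mathrm{RSS}_{n-1}=v'\tilde R_jv-\frac{(Z_j'L'\tilde R_jv)^2}{Z_j'L'\tilde R_jLZ_j}.$$
The vector $v-\gamma_jJ'Z_j$ does not involve $Z_j$ and has norm $O_*(\sqrt p)$. By (F3), the first term differs by $O_*(|\gamma_j|\sqrt p)$ from a variable not involving $Z_j$. In the second term,
$$Z_j'L'\tilde R_jv=\gamma_j\operatorname{tr}(L'\tilde R_jJ')+O_*(\sqrt p),$$
and the trace is $O_*(p)$. The reciprocal of the denominator is $1/p+O_*(p^{-3/2})$, by the argument used for $G$ in Lemma 6.

Thus $\mathrm{RSS}_{n-1}$ differs by $O_*(1+|\gamma_j|\sqrt p)$ from a variable not involving $Z_j$. By (F3) applied to $\zeta$, it differs by $O_*(\sqrt p)$ from its conditional mean given $Z$. The Efron–Stein inequality for the independent blocks $Z_1,\dots,Z_p,\zeta$ completes the proof. □

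**Theorem 2.** *Assume (1.1) and (1.2).*

*(i) Let the model be fixed and satisfy (C1), and let $n_0$ be a sufficiently large constant. Then $\mathcal A_n-2p\sigma^2\log n$ is bounded in probability and is $o(\sqrt{\log n})$ a.s.*

*(ii) Assume (C2), $p\to\infty$, $p/(1-\delta)\le n_0\le p/\delta$ and $n\ge(1+\delta)n_0$. Then*
$$\frac{\mathcal A_n}{\sigma^2\Lambda_n}\to1\ \text{ in }L^1,\qquad\text{where }\Lambda_n=\sum_{i=n_0}^n\Phi(p/i).\tag{4.2}$$

*Proof.* Take $\sigma=1$.

(i) Fix $2<k<q/2$. By Lemma 7, $i\pi_i$ and $\sqrt i\,u_i$ are bounded in $L^k$. Hence $\sum i^{1/2}\pi_i^2$ and $\sum i^{-1/4}u_i^2$ are a.s. finite. It follows that $\sum\pi_iu_i^2$ converges a.s., and so do the martingales $\sum\pi_iu_i\varepsilon_{i+1}$ and $\sum\pi_i(\varepsilon_{i+1}^2-1)$.

Since $1-\pi_i=\det V_{i-1}/\det V_i$, the difference $\sum_{i=n_0}^n\pi_i-\log\det V_n$ also converges a.s. By (4.1),
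$$\mathcal A_n-2p\log n=\log\det(n^{-2}V_n)-T_n+O(1)\quad\text{a.s.}$$
By Lemma 7 and the monotonicity of $V_n$, the maximum of $|\log\det(n^{-2}V_n)|+T_n$ over $2^j\le n<2^{j+1}$ is bounded in $L^k$ for large $j$. This gives boundedness in probability. Since $k>2$, the Borel–Cantelli lemma shows that the maximum is $o(\sqrt j)$ a.s.

(ii) Lemma 1 and (3.7) give
$$\Lambda_n\asymp\sum_{i=n_0}^np/i\ge p/C,\qquad E\mathcal A_n\sim\Lambda_n.\tag{4.3}$$
Put $\bar\pi_i=1-1/s(p/i)$. At sample size $i$ we have $\pi_i=1-|g|^{-2}$, so Lemma 5 gives $\pi_i-\bar\pi_i=O_*(\sqrt p/i)$. Also $E\hat e_i^2=O(1)$, while (3.1) and the Cauchy–Schwarz inequality give $\hat e_i=O_*(\sqrt p)$. By Hölder's inequality,
$$E|\pi_i-\bar\pi_i|\hat e_i^2\le\|\pi_i-\bar\pi_i\|_{L^8}\|\hat e_i\|_{L^2}^{3/2}\|\hat e_i\|_{L^4}^{1/2}\le Cp^{3/4}/i.\tag{4.4}$$
These bounds sum to $o(\Lambda_n)$. By passing to subsequences, it is enough to treat two cases.

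Suppose first that $n/p\to\infty$. Then $p=o(\Lambda_n)$, and $\sum\bar\pi_i\sim\Lambda_n$ by Lemma 1. Since $E|\hat e_i^2-\varepsilon_{i+1}^2|=O(\sqrt{p/i})$ and $\bar\pi_i=O(p/i)$,
$$E\Big|\sum_{i=n_0}^n\bar\pi_i(\hat e_i^2-1)\Big|=O(p).$$
Moreover, $ET_{n_0-1}\le n_0=O(p)$. By (4.1) and (4.4), $(\mathcal A_n+T_n)/\Lambda_n\to1$ in $L^1$. Comparison with (4.3) shows that $ET_n=o(\Lambda_n)$. As $T_n\ge0$, (4.2) follows.

Suppose next that $n=O(p)$. By (4.1),
$$\hat e_i^2=s(p/i)\{\mathrm{RSS}_i-\mathrm{RSS}_{i-1}+(\pi_i-\bar\pi_i)\hat e_i^2\}.$$
The weights $s(p/i)$ are bounded and monotone in $i$. Summation by parts and Lemma 8 show that $\sum s(p/i)(\mathrm{RSS}_i-\mathrm{RSS}_{i-1})$ has variance $O(p)$. So does $\sum\varepsilon_{i+1}^2$. Together with (4.4), this gives $E|\mathcal A_n-E\mathcal A_n|=o(p)$, and (4.3) yields (4.2). □

**Remark 3.** For $p=1$, part (i) sharpens the remainder $o(\log n)$ in Theorem 1 of [11] and needs no rate of decay for the $c_j$. It does not contain that theorem, which assumes only moments of order above two and no smoothness.

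Theorems 1 and 2 show that the constant shared by the FPE and the APE in [11] is the slope at zero of a shared function $\Phi$. When $p\to\infty$ and $p=o(n)$, Lemma 1 turns (4.2) into
$$\frac{\mathcal A_n}{2p\sigma^2\log(n/p)}\to1\quad\text{in }L^1.$$
Thus $\log n$ must be replaced by $\log(n/p)$, which changes the leading constant as soon as $p$ grows like a power of $n$. For random walk regressors, Corollary 1 gives, throughout the range of Theorem 2(ii),
$$\Lambda_n\sim p\Big\{(2-\rho^2)\log\frac{n-p}{n_0-p}+\rho^2\log\frac{n+p}{n_0+p}\Big\}.$$
The correlation therefore enters the leading term of the APE when $n/p$ stays bounded, as it does for the FPE.
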